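\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{subfig}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}

\newcommand{\gridmap}[1]{%
  \begin{tikzpicture}[scale=.75]
    \fill[orange!50] (0,0) rectangle (4,2);
    \fill[green!25] (0,2) rectangle (4,3);
    #1
    \draw (0,0) grid (4,3);
    \foreach \r in {0,1,2} {
      \node at (-.5,2.5-\r) {$R_{\r}$};
      \foreach \col/\pop in {1/2,2/4,3/6,4/8} {
        \node at (\col-.5,2.5-\r) {$\pop$};
      }
    }
  \end{tikzpicture}}

\title{A simpler hardness proof for the alignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
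  The alignment problem asks for one map that is as close as possible
  to each of $k$ given maps, each of which divides a $d$-dimensional
  region into $m$ contiguous supports.  McDaniel, Mikler, Tiwari and
  Patterson showed that it is NP-hard for $k,m,d \ge 2$, with
  populations written in binary.  We give a simpler proof, which treats
  all such $k$, $m$ and $d$ at once: the numbers to be partitioned are
  copied into every row of a grid, and a cheap alignment must cut some
  row in half.  The same argument shows that the 1-dimensional case is
  NP-hard for 2 maps, when $m$ is part of the input and populations are
  again in binary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This note is about reconciling several maps of one region, a problem
posed by McDaniel, Mikler, Tiwari and Patterson~\cite{mcdaniel} in the
setting of disease mapping.  Figures~\ref{fig:eg-a} and~\ref{fig:eg-b}
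show two maps on the same 12 blocks, each block marked with its
population.  We may recolor a block in either map, at a price equal to
its population, and we want the maps to end up identical.  Each of them
can reach the map of Figure~\ref{fig:eg-c} at a price of
$4+6 = 2+8 = 10$.  Sharing the burden equally meant splitting the list
$2,4,6,8$ into two halves of equal sum, and this is what makes the
problem hard.

\begin{figure}[!ht]
  \centering
  \subfloat[][]{\gridmap{\fill[green!25] (0,1) rectangle (4,2);}\label{fig:eg-a}}
  \hfil
  \subfloat[][]{\gridmap{}\label{fig:eg-b}}
  \hfil
  \subfloat[][]{\gridmap{\fill[green!25] (0,1) rectangle (1,2);
      \fill[green!25] (3,1) rectangle (4,2);}\label{fig:eg-c}}
  \caption{Two collections, (a) $\cS$ and (b) $\cT$, and (c) an
    alignment at distance 10 from both.  This is the construction of
    Section~\ref{sec:hardness} for the list $2,4,6,8$ and $k=m=d=2$.}
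  \label{fig:eg}
\end{figure}

In general, a region of $d$-dimensional Euclidean space is divided into
a finite set $U$ of \emph{units}.  A \emph{support} is a contiguous set
of units, and a \emph{collection} is a partition of $U$ into supports.
A \emph{swap} moves one unit into another, possibly new, support.  Each
input collection $\cC$ has its own populations
$p_\cC : U \rightarrow \mathbb{N}$, and pays $p_\cC(u)$ to swap $u$.
The \emph{weighted distance} $d_w(\cC,\cA)$ is the least total that
$\cC$ must pay to become the collection $\cA$.  The problem
of~\cite{mcdaniel} is then the following.

\begin{problem}[The Alignment Problem]~

  \textbf{Input}: A set $U$ of units in $d$ dimensions, and collections
  $\cC_1, \dots, \cC_k$ over $U$, each with $m$ supports and its own
  populations, written in binary.

  \textbf{Output}: A collection $\cA$ over $U$, called an alignment,
  whose cost $\max_j d_w(\cC_j,\cA)$ is as small as possible.
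  \label{prob:alignment}
\end{problem}

The cost of a given alignment is easy to evaluate.  As for unweighted
partitions~\cite{gusfield,konovalov}, $d_w(\cC,\cA)$ is the total
population of $\cC$ minus the maximum weight of a matching between the
supports of $\cC$ and those of $\cA$, where a pair weighs the
$p_\cC$-population that it shares.  An algorithm for
Problem~\ref{prob:alignment} therefore also decides whether some
alignment has cost at most a given bound.

In Section~\ref{sec:hardness}, we reprove the main theorem
of~\cite{mcdaniel}, that Problem~\ref{prob:alignment} is NP-hard for
$k,m,d \ge 2$.  In Section~\ref{sec:line}, we apply the same argument in
1 dimension, with $m$ unbounded.  Section~\ref{sec:conclusion} closes
with a question for future work.

\section{Hardness results}
\label{sec:hardness}

In this section, we prove the hardness theorem.  Two ideas are taken
from the proof in~\cite{mcdaniel}, which is the only earlier one that we
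know of: reducing from number partitioning, and using a layer of units
that can each join either of two supports.  That proof, written out for
$k=m=d=2$, adds two special units of very large population, shows that a
cheap alignment keeps them apart, and then examines the support that
contains one of them.  We need neither the special units nor any
description of the supports of the alignment.  We use only that
\emph{if two units are together in one collection and apart in another,
then at least one of them is swapped in at least one of the
collections}.  This elementary observation also underlies Gusfield's
description of the distance between two partitions as a minimum vertex
cover~\cite{gusfield}.

\begin{theorem}[\cite{mcdaniel}]
  For all fixed $k,m,d \ge 2$, the Alignment Problem is NP-hard.
  \label{thm:main}
\end{theorem}

\begin{proof}
  We reduce from the following problem, which is NP-hard~\cite{karp}.

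  \begin{problem}[The Partitioning Problem]~

    \textbf{Input}: Positive integers $x_1, \dots, x_n$, in binary, with
    sum $2B$.

    \textbf{Decision}: Can they be split into two parts, each of sum
    $B$?
    \label{prob:partitioning}
  \end{problem}

  We may assume that $k \le n \le B$: lists shorter than $k$ can be
  solved by brute force, and doubling every $x_i$ ensures $n \le B$.

  Let $U$ be a grid of $d$-dimensional unit cubes, one cube thick, with
  $n$ columns and with rows $R_0, \dots, R_m$.  Let $p(u) = x_i$ for
  every unit $u$ in column $i$, and extend $p$ to sets by summing.  Each
  row is thus a copy of the input list.  For $Z \subseteq R_1$, let
  \[
    \cC_Z = \{\, R_0 \cup Z,\ \ (R_1 \setminus Z) \cup R_2,\ \ R_3,\
    \dots,\ R_m \,\}.
  \]
  These $m$ supports are contiguous, since each unit of $R_1$ borders
  both $R_0$ and $R_2$.  The input collections are $\cS = \cC_{R_1}$ and
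  $\cT = \cC_\emptyset$, both with populations $p$ (see
  Figure~\ref{fig:eg}), and any $k-2$ other collections $\cC_Z$, with
  population 1 in every unit.  This instance is built in polynomial
  time, so it remains to prove the following.

  \paragraph{Claim.}
  The list $x_1, \dots, x_n$ splits into two parts of sum $B$ if and
  only if some alignment $\cA$ has cost at most $B$.

  ($\Rightarrow$) Choose $Z \subseteq R_1$ with $p(Z) = B$, and let
  $\cA = \cC_Z$.  To reach $\cA$, collection $\cS$ swaps
  $R_1 \setminus Z$ and collection $\cT$ swaps $Z$, so each pays $B$.
  Any other input collection swaps only units of $R_1$, and pays at most
  $n \le B$.

  ($\Leftarrow$) Let $P$ and $Q$ be the sets of units that $\cS$ and
  $\cT$, respectively, swap on a cheapest way to $\cA$, so that
  $p(P), p(Q) \le B$.  If some $u \in R_0$ and some $v \in R_1$ both lay
  outside $P \cup Q$, they would be together in $\cA$, as in $\cS$, and
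  also apart in $\cA$, as in $\cT$.  Hence $P \cup Q$ contains a whole
  row $R$.  Its parts $R \cap P$ and $R \setminus P \subseteq Q$ each
  have population at most $B$, and $p(R) = 2B$, so each has population
  exactly $B$.
\end{proof}

Note that the claim does not depend on the finer conventions for swaps.
It remains true if the supports carry fixed colors (in the order listed
in $\cC_Z$), if $\cA$ must have exactly $m$ supports, or if the supports
must stay contiguous after every swap.  Indeed, the forward direction
passes only through collections of the form $\cC_Z$, and the backward
direction allows arbitrary swaps.

\section{The 1-dimensional case}
\label{sec:line}

In this section, we record a by-product of the proof, obtained by laying
the columns of Figure~\ref{fig:eg} end to end.

\begin{theorem}
  For $d=1$ and $k=2$, the Alignment Problem is NP-hard when $m$ is part
  of the input.
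  \label{thm:line}
\end{theorem}

\begin{proof}
  Given an instance of Problem~\ref{prob:partitioning}, place units
  $u_1, v_1, w_1, \dots, u_n, v_n, w_n$ on a line, in this order.  In
  both collections, $u_i$, $v_i$ and $w_i$ have population $x_i$.  For
  each $i$, collection $\cS$ has the supports $\{u_i,v_i\}$ and
  $\{w_i\}$, and collection $\cT$ has the supports $\{u_i\}$ and
  $\{v_i,w_i\}$.

  If $\sum_{i \in I} x_i = B$, then swapping $v_i$ in $\cS$ for
  $i \in I$, and in $\cT$ for $i \notin I$, gives an alignment of cost
  at most $B$.  Conversely, take an alignment of cost at most $B$, and
  let $I$ be the set of indices $i$ for which $\cS$ swaps $u_i$ or $v_i$
  on a cheapest way to it.  For $i \notin I$, these two units are
  together in the alignment, so $\cT$ swaps one of them.  Hence
  $\sum_{i \in I} x_i \le B$ and $\sum_{i \notin I} x_i \le B$, and both
  sums equal $B$.
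\end{proof}

Section~2 of~\cite{mcdaniel} gives a scan for the 1-dimensional case
that runs in polynomial time even for unbounded $m$.  That scan places
each boundary separately, by comparing payments \emph{summed} over the
collections.  Theorem~\ref{thm:line} shows that, unless
$\mathrm{P} = \mathrm{NP}$, the tractability claimed there does not hold
for the \emph{maximum} in Problem~\ref{prob:alignment}, when $m$ is
unbounded and populations are in binary.

\section{Conclusion}
\label{sec:conclusion}

We have derived the NP-hardness of the Alignment Problem, for all fixed
$k,m,d \ge 2$, from a grid with identical rows and one observation about
pairs of units.  Like the original proof, ours establishes weak
NP-hardness, since it relies on populations written in binary.  The case
in which every unit has population 1 is not addressed by either proof,
and is a natural subject for future work.

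\begin{thebibliography}{9}

\bibitem{gusfield}
Dan Gusfield.
\newblock Partition-distance: A problem and class of perfect graphs arising in
  clustering.
\newblock {\em Information Processing Letters}, 82(3):159--164, 2002.

\bibitem{karp}
Richard~M. Karp.
\newblock Reducibility among combinatorial problems.
\newblock In {\em Complexity of Computer Computations}, pages 85--103. Plenum
  Press, 1972.

\bibitem{konovalov}
Dmitry~A. Konovalov, Bruce Litow, and Nigel Bajema.
\newblock Partition-distance via the assignment problem.
\newblock {\em Bioinformatics}, 21(10):2463--2468, 2005.

\bibitem{mcdaniel}
Emma~L. McDaniel, Armin~R. Mikler, Chetan Tiwari, and Murray Patterson.
\newblock An alignment problem.
\newblock arXiv:2411.08792, 2024.

\end{thebibliography}
\end{document}
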